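# Filters are optimal warm starts for sequences of nonconvex optimization problems

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We determine, up to constant factors, the worst-case number of evaluations needed to find approximate stationary points of $T$ related nonconvex problems that arrive one at a time. Constraints are handled by an $\ell_1$-penalty function, and the problem functions have Lipschitz continuous $q$th derivatives. The relation between the problems is described by a convex set $\mathcal A\subseteq[0,1]^T$ that contains the diagonal of the cube and the vectors of merit values on the initial level sets. If $\mathcal A$ has an interior point and the tolerance $\epsilon$ is small, the dimension-free complexity is of order $W(\mathcal A)\,\epsilon^{-(q+1)/q}$, where $W(\mathcal A)$ is the value of an explicit convex program. The lower bound covers all randomized methods that know $\mathcal A$ and may evaluate any problem received so far. A filter method attains it for every such $\mathcal A$ without knowing $\mathcal A$.

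When only bounds on the distances between the problems are known, $W$ equals an offline $k$-server cost plus $k$, minimized over $k$. When the problems differ only through $p\ge3$ penalty weights in $[1,2]$, the worst-case complexity for small $\epsilon$ is of order $T^{p/(p+2)}\epsilon^{-(q+1)/q}$, even if the objective and constraints may be evaluated freely from the start.

## 1 Introduction

We study a sequence of nonlinear optimization problems

$$\underset{x\in\mathbb R^n}{\text{minimize}}\;\;f_t(x)\quad\text{subject to}\quad c_t(x)\ge0,\qquad t=1,\dots,T, \tag{1.1}$$

in which $f_t:\mathbb R^n\to\mathbb R$ and $c_t:\mathbb R^n\to\mathbb R^m$ are smooth but need not be convex. Problem $t$ must be answered before problem $t+1$ is revealed. An answer is an approximate stationary point of the $\ell_1$-penalty function

$$\phi_t(x):=f_t(x)+\big\|[c_t(x)]^-\big\|_1,\qquad [c]^-:=\max(-c,0), \tag{1.2}$$

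where the weighting parameters have been absorbed into $c_t$. Such sequences occur in model predictive control, in branch-and-bound, and inside methods that adjust their own weights.

The ability to reuse earlier solutions is a principal argument for active-set methods, such as the filter method of Gould, Loh and Robinson [15]. The supporting theory usually assumes that the solution varies regularly with the data [11], or that the problems are convex [1, 18]. Without such assumptions, a small change in the data can destroy a local solution and force a long descent. It is then unclear how much warm starts can save, and which earlier solution should be used.

A second theme of [15] is the sensitivity of penalty methods to their weights. Suppose that the constraints of one problem are divided into $p$ groups with $\ell_1$-violations $v_1,\dots,v_p$. A sequence of weight vectors $\sigma^1,\dots,\sigma^T$ gives the special case

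$$\phi_t(x)=\phi(x;\sigma^t),\qquad \phi(x;\sigma):=f(x)+\sum_{j=1}^p\sigma_jv_j(x). \tag{1.3}$$

Steering methods [4, 15] only increase their weight. A filter [13, 14] instead records pairs $(f,v)$, and so retains information about all weights. This connection underlies the flexible penalty function of Curtis and Nocedal [10] and the piecewise linear penalty function of Chen and Goldfarb [8]. It suggests using a filter to choose a starting point: keep all earlier answers, and start each problem from the one with the least value of the new merit function. We claim no novelty for this natural rule. Our purpose is to prove that it is optimal in the worst case.

There are three contributions. First, we characterize the evaluation complexity of (1.1), for small tolerances and unrestricted dimension, under every full-dimensional convex description of how the merit values are related (Theorem 4.2). The same filter method is optimal for all of these descriptions, up to a factor that depends only on the order of the derivatives used. Second, for problems at known distances from each other, we express the complexity through an offline server problem (Theorem 5.1). Starting from the previous solution, or from the solution of the nearest problem, can be worse by a factor of order $T$. Third, for (1.3) with $p\ge3$ weights in $[1,2]$, we show that $T$ changes of the weights cost, in the worst case, as much as order $T^{p/(p+2)}$ cold starts (Theorems 5.5 and 5.7). None of the results assumes a constraint qualification or a second-order condition.

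Several earlier results are close to ours. For one problem, the upper bounds are due to Cartis, Gould and Toint [6, 7] and Birgin et al. [2]. The lower bound is due to Carmon, Duchi, Hinder and Sidford [5], whose hard function is one component of our construction. Hiding information in random directions is also an established device [5, 20]. Summing decreases over consecutive nonconvex problems, as in Hazan, Singh and Zhang [16], gives upper bounds that grow with the total change of the objective. Srinivas and Blum [19] link warm starts to the $k$-server problem. They take the running time to be the distance from the start to the solution, and compete with $k$ moving predictions within a factor polynomial in $k$. Lists of nondominated points are analyzed in [17] for the different purpose of approximating a Pareto front. We know of no earlier matching upper and lower bounds for nonconvex problems that must be solved in order of arrival.

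Section 2 states the method and Section 3 shows that it is well-posed. Section 4 proves that it is optimal, Section 5 evaluates the complexity for particular classes, and Section 6 gives final remarks.

Throughout, $q\ge1$ is an integer, $\nu:=(q+1)/q$ and $\epsilon\in(0,1]$. We write $e$ for a vector of ones, and $\|\cdot\|$ for the Euclidean norm and the tensor norms that it induces.

## 2 A filter method for a sequence of problems

### 2.1 Approximate solutions

We say that $y\in[0,1]^m$ is *compatible* with $c\in\mathbb R^m$ if $y_j=0$ whenever $c_j>0$, and $y_j=1$ whenever $c_j<0$. Equivalently, $-y$ is a subgradient of $\|[\,\cdot\,]^-\|_1$ at $c$. Let $J_t$ denote the Jacobian of $c_t$.

**Definition 2.1 ($\epsilon$-solution)** *A point $x$ is an $\epsilon$-solution of problem $t$ if there are $\hat c\in\mathbb R^m$ and a vector $y$ compatible with $\hat c$ such that*

$$\|\nabla f_t(x)-J_t(x)^{\mathsf T}y\|\le\epsilon\quad\text{and}\quad\|\hat c-c_t(x)\|_1\le\epsilon.$$

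If every $y_j<1$, so that the weights exceed the multipliers, then $\min(\hat c,y)=0$. In that case $\|\min(c_t(x),y)\|_1\le\epsilon$, and $(x,y)$ is an approximate KKT point of (1.1). Without constraints, the definition reads $\|\nabla f_t(x)\|\le\epsilon$.

### 2.2 The trial step

Let $\hat f(s)$ and $\hat c(s)$ be the Taylor polynomials of degree $q$ of $f_t(x+s)$ and $c_t(x+s)$. As in [2, 6, 7], we use the regularized model

$$m_t(s;x):=\hat f(s)+\big\|[\hat c(s)]^-\big\|_1+\frac{2}{(q+1)!}\|s\|^{q+1}. \tag{2.1}$$

A *trial step* is any $s$ such that $m_t(s;x)\le m_t(0;x)$ and, for some $y$ compatible with $\hat c(s)$,

$$\nabla\big(\hat f-y^{\mathsf T}\hat c\big)(s)+\frac2{q!}\|s\|^{q-1}s=0. \tag{2.2}$$

For $q=1$, this is the strictly convex predictor subproblem (2.11b) of [15] with $B_k=2I$.

### 2.3 The filter

We regard the $T$ merit functions as the criteria of a multi-criterion problem, and call

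$$\Phi(x):=\big(\phi_1(x),\dots,\phi_T(x)\big)$$

the *profile* of $x$. The filter $\mathcal F_t$ consists of the initial point $x_0=0$ and the answers $x_1,\dots,x_{t-1}$.

In general, comparing these entries at stage $t$ takes $t$ evaluations of $\phi_t$. In case (1.3) we store the usual filter pair $\big(f(x_i),v(x_i)\big)$ with each point, and the comparison takes no evaluations.

### 2.4 The algorithm

**Algorithm 1** Filter warm-start method.

1. Set $x_0\leftarrow0$ and $\mathcal F_1\leftarrow\{x_0\}$.
2. For $t=1,\dots,T$:
   - (a) Receive problem $t$, and let $x$ minimize $\phi_t$ over $\mathcal F_t$.
   - (b) Compute a trial step $s$ at $x$ and set $x\leftarrow x+s$. Repeat until $3\|s\|^q\le\epsilon$.
   - (c) Return $x_t\leftarrow x$, and set $\mathcal F_{t+1}\leftarrow\mathcal F_t\cup\{x_t\}$.

## 3 Well-posedness

We make the following assumption. Its Lipschitz constant may be normalized to one by scaling the variables.

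**Assumption 3.1** *For each $t$, the function $\phi_t$ is nonnegative. For each $t$ and each $y\in[-1,1]^m$, the function $f_t-y^{\mathsf T}c_t$ has a $1$-Lipschitz $q$th derivative.*

The next result is of a standard kind [2, 7].

**Lemma 3.1** *If Assumption 3.1 holds, then stage $t$ of Algorithm 1 returns an $\epsilon$-solution $x_t$ with $\phi_t(x_t)\le\min_{0\le i<t}\phi_t(x_i)$. The number of trial steps is at most*

$$1+9(q+1)!\,\epsilon^{-\nu}\Big[\min_{0\le i<t}\phi_t(x_i)-\phi_t(x_t)\Big]. \tag{3.1}$$

**Proof.** The model (2.1) is coercive, and any global minimizer is a trial step. Taylor's theorem, maximized over $y\in[-1,1]^m$, gives

$$|f_t(x+s)-\hat f(s)|+\|c_t(x+s)-\hat c(s)\|_1\le\frac{\|s\|^{q+1}}{(q+1)!}. \tag{3.2}$$

Since $m_t(s;x)\le\phi_t(x)$, it follows that

$$\phi_t(x+s)\le\phi_t(x)-\frac{\|s\|^{q+1}}{(q+1)!}.$$

Every step except the last has $\|s\|^{q+1}>(\epsilon/3)^\nu\ge\epsilon^\nu/9$. This proves termination and (3.1).

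For the last step, (2.2) and Taylor's theorem give

$$\|\nabla f_t(x+s)-J_t(x+s)^{\mathsf T}y\|\le3\|s\|^q/q!\le\epsilon.$$

The right-hand side of (3.2) is also at most $\epsilon$. Hence $x+s$ is an $\epsilon$-solution. □

## 4 Worst-case optimality

Call a set $\mathcal A\subseteq[0,1]^T$ *admissible* if it is compact and convex, and contains $0$ and $e$. Such a set records what is known about the relation between the problems.

**Assumption 4.1** *We have $\Phi(x)\in\mathcal A$ for all $x$ in $\mathcal X:=\bigcup_t\{x:\phi_t(x)\le\phi_t(0)\}$.*

After the merit values are scaled, Lipschitz, smooth, affine and monotone dependence on a parameter can all be expressed in this way.

**Definition 4.1 (descent capacity)** *The descent capacity of an admissible set $\mathcal A$ is*

$$W(\mathcal A):=\max_{a^0,\dots,a^T\in\mathcal A}\;\sum_{t=1}^T\Big[\min_{0\le i<t}a^i_t-a^t_t\Big]. \tag{4.1}$$

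The objective is concave, so (4.1) is a convex program. We have $1\le W(\mathcal A)\le T$, where the lower bound comes from $a^0=e$ and $a^1=\dots=a^T=0$.

Every summand is nonnegative at a maximizer. Indeed, if the $t$th were negative, we could replace $a^t$ by an earlier vector that attains the minimum. This raises the $t$th summand to zero and lowers no other.

A *method* knows $\mathcal A$, $T$, $q$, $\epsilon$ and $n$, and may use randomization and unlimited memory and computation. In one *evaluation* during stage $t$, it chooses $x$ and $i\le t$, and receives the values and all existing derivatives of $f_i$ and $c_i$ at $x$. It ends the stage by returning a point. We say that a method *needs $Q$ evaluations* on a sequence if the probability that it returns $\epsilon$-solutions at all stages, using fewer than $Q$ evaluations in total, is at most $1/2$.

We state the main theorem now, and then develop the lemmas required for its second part.

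**Theorem 4.2** *Let $\mathcal A$ be admissible.*

(i) *If Assumptions 3.1 and 4.1 hold, then Algorithm 1 uses at most $2T^2+9(q+1)!\,W(\mathcal A)\epsilon^{-\nu}$ evaluations.*

(ii) *There is a constant $\kappa\in(0,1]$, depending only on $q$, with the following property. Suppose that $\mathcal A$ contains an $\ell_\infty$-ball of radius $r>0$ and that $\epsilon\le\kappa\min\{T^{-2},r\}$. Then every method needs $\kappa W(\mathcal A)\epsilon^{-\nu}$ evaluations on some sequence that satisfies Assumptions 3.1 and 4.1, in a sufficiently large dimension $n$.*

In the range of part (ii), we have $T^2\le W(\mathcal A)\epsilon^{-\nu}$. The two bounds therefore agree up to a factor that depends only on $q$.

**Proof of part (i).** By Lemma 3.1, every $x_t$ lies in $\mathcal X$. Thus the vectors $a^t=\Phi(x_t)$ are feasible for (4.1). Sum (3.1) over $t$, and add the $T(T+1)/2$ evaluations made in step 2(a). □

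This argument remains valid if each problem is chosen after the previous answers have been seen.

For part (ii), we turn each summand of (4.1) into work that no method can avoid or do in advance. The construction has $T$ hidden switches. Switch $t$ blends the entire earlier landscape into a new one with profile $a^t$, and the new landscape contains a fresh hard problem. The switch is unlikely to be found before stage $t$. At stage $t$, it must be fully turned on.

### 4.1 A hard function for one problem

We use the following published result.

**Lemma 4.3 (Carmon, Duchi, Hinder and Sidford [5, Sections 4 and 5])** *Let $N\ge1$ be an integer and let $\eta\in(0,1)$. For every sufficiently large $n_0$, there is a random $C^\infty$ function $G:\mathbb R^{n_0}\to\mathbb R$ with these properties.*

(i) *Everywhere, $|G|\le12N$, $\|\nabla G\|\le23\sqrt N$ and $\|\nabla^jG\|\le C_j$ for $j\ge2$, where $C_j$ depends only on $j$.*

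(ii) *For any randomized algorithm that observes all derivatives of $G$ at its query points, with probability at least $1-\eta$ each of its first $N$ queries $z$ satisfies $\|\nabla G(z)+z/5\|>1/2$.*

In the notation of [5], $G(z)+\|z\|^2/10$ is the function $\hat f_{N;U}$. The bound on $|G|$ holds because $G$ is a sum of $N$ terms, each of absolute value less than $12$.

### 4.2 The switches

In this section, $C$ denotes constants that depend only on $q$. Fix a nondecreasing $C^\infty$ function $\psi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. The data of the construction are numbers $H_1,\dots,H_T\in[0,1]$ and $\delta>0$. We put $b:=\delta^q$ and require

$$\sum_tH_t\ge\tfrac12\quad\text{and}\quad100\,bT^2\le1. \tag{4.2}$$

Set $N_t:=\lfloor H_t/(24b\delta)\rfloor$. By (4.2), we have $\delta<1$ and $T\le\sum_tH_t/(50b\delta)$. Hence

$$Q:=\sum_tN_t\ge\frac{1}{48b\delta}\sum_tH_t. \tag{4.3}$$

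For each $t$ with $N_t\ge1$, draw $G_t$ from Lemma 4.3 with $N=N_t$, $\eta=1/(4T)$ and a common dimension $n_0\ge128\,T(Q+T)$. Define

$$g_t(z):=b\delta\big(G_t(z/\delta)+12N_t\big),\quad\text{so that}\quad0\le g_t\le H_t. \tag{4.4}$$

Set $g_t:=0$ if $t=0$ or $N_t=0$. Also draw $\xi_1,\dots,\xi_T$ uniformly from the unit sphere of $\mathbb R^{n_0}$. All draws are independent.

The variables are $z\in\mathbb R^{n_0}$ and $u=(u_1,\dots,u_T)$, with each $u_t\in\mathbb R^{n_0}$. Let

$$\omega_t:=\sqrt{\delta^2+\|u_t\|^2},\qquad\tau_t:=\xi_t^{\mathsf T}u_t-\tfrac14\omega_t,\qquad\lambda_t:=\psi(\tau_t/T-1).$$

We call $\lambda_t$ the $t$th switch. With $\lambda_0:=1$, the numbers

$$w_t:=\lambda_t\prod_{i>t}(1-\lambda_i),\qquad0\le t\le T,$$

are nonnegative and sum to one.

Next, define nondecreasing functions $P$ and $R$, both zero near $-\infty$, by

$$P'(\tau)=2b\,\psi(\tau/\delta)\big[1-\psi(\tau/T-2)\big],\qquad R'(\tau)=2b\,\psi(\tau/\delta+3)\big[1-\psi(\tau/\delta-1)\big].$$

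Then $P=0$ on $(-\infty,0]$, $0\le P\le6bT$ and $0\le R\le10b\delta$. Moreover,

$$P'+R'\ge2b\quad\text{on }[-2\delta,2T]. \tag{4.5}$$

Finally, for $\chi\in[0,1]^T$, define

$$E(u,z;\chi):=\sum_{t=0}^Tw_tg_t(z)+\frac{\delta^{q-1}}{10}\|z\|^2+\sum_{t=1}^T\big[b\omega_t+16bT-P(\tau_t)-\chi_tR(\tau_t)\big]. \tag{4.6}$$

At the origin every $\tau_t$ is negative, so that $w_0=1$. Thus

$$E\ge0\quad\text{and}\quad E(0,0;\chi)\le17bT^2\le1. \tag{4.7}$$

The next two lemmas concern functions of the form

$$F(u,z):=\sum_{t=0}^Tw_t\beta_t+E(u,z;\chi),\qquad\beta_0,\dots,\beta_T\in[-1,1]. \tag{4.8}$$

The first shows that their smoothness does not deteriorate as $T$ grows or $\delta$ shrinks.

**Lemma 4.4** *The function $F$ is $C^\infty$, and $\|\nabla^{q+1}F\|\le C$.*

**Proof.** It suffices to bound derivatives along a line with a unit direction. Let $s_t$ be the $u_t$-component of that direction, and let superscripts in parentheses denote derivatives along the line. By homogeneity of the Euclidean norm,

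$$|\omega_t^{(j)}|+|\tau_t^{(j)}|\le C\omega_t^{1-j}\|s_t\|^j\qquad(1\le j\le q+1). \tag{4.9}$$

Wherever a derivative of $\lambda_t$ is nonzero, we have $\omega_t\ge\tau_t\ge T$. The chain rule therefore gives $|\lambda_t^{(j)}|\le CT^{-j}$, and hence $\sum_t|\lambda_t^{(j)}|\le C$.

The map $(\lambda_1,\dots,\lambda_T)\mapsto w$ is affine in each variable and takes $[0,1]^T$ into the unit simplex. Each nonzero partial derivative of order $k$ is thus a $k$-fold difference of points of the simplex, and has $\ell_1$-norm at most $2^k$. A second use of the chain rule gives

$$\sum_t|w_t^{(j)}|\le C\qquad(0\le j\le q+1).$$

By Lemma 4.3(i) and $N_t\le\delta^{-(q+1)}$, all derivatives of $g_t$ of orders $0$ to $q+1$ are bounded by $C$. Leibniz's rule now bounds the derivative of order $q+1$ of $\sum_tw_t(\beta_t+g_t)$. The quadratic term in (4.6) contributes at most $1/5$.

The $k$th derivatives of $P$ and $R$ are bounded by $Cb\delta^{1-k}$ for $1\le k\le q+1$. Combining this with (4.9) and $\omega_t\ge\delta$ gives

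$$|b\omega_t^{(j)}|+|P(\tau_t)^{(j)}|+|R(\tau_t)^{(j)}|\le C\delta^{q+1-j}\|s_t\|^j\qquad(1\le j\le q+1). \tag{4.10}$$

Take $j=q+1$ and use $\sum_t\|s_t\|^{q+1}\le1$. □

The second lemma shows that stationarity forces the hard problem behind switch $k$ to be solved, whatever the positions of the earlier switches.

**Lemma 4.5** *Suppose that $N_k\ge1$, $\chi_k=1$ and $\beta_i\ge\beta_k+H_k$ for all $i<k$. If a point satisfies $\tau_t<0$ for all $t>k$ and $\|\nabla F\|<b/2$, then*

$$\|\nabla G_k(z/\delta)+z/(5\delta)\|<\tfrac12. \tag{4.11}$$

**Proof.** Near this point, $\lambda_t=0$ for all $t>k$. Hence

$$\sum_tw_t(\beta_t+g_t)=(1-\lambda_k)S+\lambda_k(\beta_k+g_k),$$

where $S$ is a convex combination of the numbers $\beta_i+g_i$ with $i<k$, and does not depend on $u_k$. By (4.4), we have $S\ge\beta_k+H_k\ge\beta_k+g_k$.

Write $\bar u:=u_k/\omega_k$, so that $\|\bar u\|<1$ and $\nabla\tau_k=\xi_k-\bar u/4$. Then

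$$\nabla_{u_k}F=A\bar u-\alpha\xi_k,\qquad A:=b+\alpha/4,$$

where

$$\alpha:=P'(\tau_k)+R'(\tau_k)+\frac{S-\beta_k-g_k}{T}\,\psi'(\tau_k/T-1)\ge P'(\tau_k)+R'(\tau_k)\ge0.$$

*Case 1: $-2\delta\le\tau_k\le2T$.* By (4.5), $\alpha\ge2b$. Thus $\|\nabla_{u_k}F\|\ge\alpha-A\ge b/2$.

*Case 2: $\tau_k<-2\delta$.* Here $\xi_k^{\mathsf T}\bar u<1/4$. Since $|\tau_k|\le5\omega_k/4$, we also have $\omega_k>8\delta/5$, and so $\|\bar u\|^2=1-\delta^2/\omega_k^2>1/2$. Therefore

$$\|\nabla_{u_k}F\|^2\ge\tfrac12A^2-\tfrac12A\alpha+\alpha^2\ge\tfrac7{16}A^2>\tfrac14b^2.$$

Both cases contradict the hypothesis. Hence $\tau_k>2T$, which gives $\lambda_k=w_k=1$. It follows that

$$\nabla_zF=b\big(\nabla G_k(z/\delta)+z/(5\delta)\big),$$

and this proves (4.11). □

### 4.3 Proof of Theorem 4.2(ii)

**The sequence.** Let $a^0,\dots,a^T$ solve (4.1), and let $H_t$ be its $t$th summand. Let $\bar a$ be the center of an $\ell_\infty$-ball of radius $r$ in $\mathcal A$. Choose $\mu\in(0,1/8]$, depending only on $q$, so that $\mu C\le1$ in Lemma 4.4. Define $\delta$ by

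$$b=\delta^q=3\epsilon/\mu.$$

If $\kappa$ is small enough, then (4.2) holds and $60\epsilon\le r$.

The problems are unconstrained, with variable $x=(u,z)$. Writing $\chi^k$ for the $k$th coordinate vector, we set

$$\phi_k(x)=f_k(x):=\tfrac12\bar a_k+\mu\Big[\sum_{t=0}^Tw_ta^t_k+E(u,z;\chi^k)\Big]. \tag{4.12}$$

Assumption 3.1 follows from (4.7) and Lemma 4.4.

To verify Assumption 4.1, write $E_0:=E(u,z;0)$, so that

$$\Phi(x)=\mu\sum_tw_ta^t+\mu E_0\,e+\tfrac12\Big[\bar a-2\mu\big(R(\tau_1),\dots,R(\tau_T)\big)\Big].$$

The vector in square brackets lies in $\mathcal A$, because $2\mu R\le60\epsilon\le r$. If $x\in\mathcal X$, then (4.7) and (4.12) give $E(u,z;\chi^k)\le2$ for some $k$, and hence $0\le E_0\le3$. Thus $\Phi(x)$ is a nonnegative combination of points of $\mathcal A$ whose coefficients sum to at most $4\mu+\frac12\le1$. Since $\mathcal A$ is convex and contains $0$, it contains $\Phi(x)$.

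**A modified run.** Fix a method, and stop it if it requests a $Q$th evaluation. Call both its evaluation points and its answers *queries*. There are at most $Q+T$ of them.

Consider first a modified run. During stage $k$, evaluations are answered from (4.12) with $\lambda_t$, $P(\tau_t)$ and $\chi_t$ replaced by zero for all $t>k$. These answers do not involve $\xi_t$ or $G_t$ for any $t>k$.

Call a query of stage $k$ *premature* if $\tau_t\ge0$ for some $t>k$. This requires $\xi_t^{\mathsf T}u_t>\|u_t\|/4$. In the modified run, the query is independent of $\xi_t$, and $(\xi_t^{\mathsf T}u_t)^2$ has conditional mean $\|u_t\|^2/n_0$. By Markov's inequality, the probability that some query is premature is at most

$$16\,T(Q+T)/n_0\le1/8.$$

Next fix $k$ with $N_k\ge1$, and condition on all random choices except $G_k$. The modified run does not depend on $G_k$ before stage $k$. During that stage, each evaluation can be answered from the derivatives of $G_k$ at $z/\delta$. By Lemma 4.3(ii), the probability that one of the first $N_k$ queries of stage $k$ satisfies (4.11) is at most $1/(4T)$.

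Thus, with probability at least $5/8$, no query is premature and, for every $k$, none of the first $N_k$ queries of stage $k$ satisfies (4.11).

**The true run.** The true and modified functions agree near any query that is not premature. By induction over the queries, the two runs coincide on the event just described.

Suppose that on this event the method finishes with fewer than $Q=\sum_kN_k$ evaluations. Then some stage $k$ uses fewer than $N_k$ evaluations, so its answer is one of its first $N_k$ queries. If that answer were an $\epsilon$-solution, the function (4.8) with $\beta_t=a^t_k$ and $\chi=\chi^k$ would have gradient norm at most $\epsilon/\mu=b/3$ there. Lemma 4.5 would then give (4.11), a contradiction.

Averaging over the random functions yields one sequence on which the method needs $Q$ evaluations. By (4.3),

$$Q\ge\tfrac1{48}(\mu/3)^\nu\,W(\mathcal A)\,\epsilon^{-\nu},$$

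which completes the proof. □

## 5 The complexity of particular classes

### 5.1 Problems at known distances

Let $d$ be a metric on $\{1,\dots,T\}$, and let

$$\mathcal A_d:=\{a\in[0,1]^T:|a_i-a_t|\le d(i,t)\text{ for all }i,t\}.$$

This set is admissible, and $e/2$ is an interior point. It covers, for example, perturbations of the right-hand sides of the constraints.

For a set $\mathcal C=\{t_1<\dots<t_l\}$ of stages, put $\operatorname{len}(\mathcal C):=\sum_{j<l}d(t_j,t_{j+1})$.

**Theorem 5.1** *For every metric $d$,*

$$W(\mathcal A_d)=\min\Big\{k+\sum_{j=1}^k\operatorname{len}(\mathcal C_j):\ k\ge1\text{ and }\mathcal C_1,\dots,\mathcal C_k\text{ partition }\{1,\dots,T\}\Big\}. \tag{5.1}$$

The right-hand side is the least cost of serving the requests in order, with full knowledge of the future, when each server costs one unit and pays for the distance that it travels. Algorithm 1 achieves the corresponding evaluation bound without knowing the future or the metric.

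**Proof.** We use a flow formulation, as is standard for offline server problems [9]. A partition gives each $t$ either a predecessor $i<t$, at cost $d(i,t)$, or no predecessor, at cost one. No index is a predecessor twice. The right-hand side of (5.1) is therefore the value of

$$\min_{\pi\ge0}\ \sum_t\pi_{0t}+\sum_{1\le i<t}d(i,t)\pi_{it}\quad\text{subject to}\quad\sum_{0\le i<t}\pi_{it}=1\ \ (t\ge1),\qquad\sum_{t>i}\pi_{it}\le1\ \ (i\ge1),$$

since the constraint matrix is totally unimodular. The dual problem is

$$\max\ \sum_t(\alpha_t-\beta_t)\quad\text{subject to}\quad\alpha_t\le1,\quad\beta_t\ge0,\quad\alpha_t-\beta_i\le d(i,t)\ \ (1\le i<t). \tag{5.2}$$

Given $a^0,\dots,a^T\in\mathcal A_d$, the choice $\alpha_t=\min_{i<t}a^i_t$ and $\beta_t=a^t_t$ is feasible for (5.2). Hence $W(\mathcal A_d)$ is at most the value of (5.2).

Conversely, given a feasible $(\alpha,\beta)$, set $a^0=e$ and $a^i_t=\min\{1,\beta_i+d(i,t)\}$. These vectors lie in $\mathcal A_d$ by the triangle inequality. They satisfy $\min_{i<t}a^i_t\ge\alpha_t$ and $a^t_t\le\beta_t$, which gives the reverse inequality. □

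**Corollary 5.2** *Let $d(i,t)=\|\theta^i-\theta^t\|_\infty$ for distinct points $\theta^t\in[0,1]^p$. The supremum of $W(\mathcal A_d)$ over such sequences is of order $T^{p/(p+1)}$, with constants that depend only on $p$.*

**Proof.** Divide the cube into $M^p$ equal cubes, and group the stages by cube. Then (5.1) is at most $M^p+T/M$. Take $M=\lceil T^{1/(p+1)}\rceil$.

For the lower bound, let $M=\lfloor T^{1/(p+1)}\rfloor$. Sweep $M$ times through a grid of $M^p$ points with spacing $1/M$. During sweep $l$, set $\beta_t=1-l/M$ and $\alpha_t=\beta_t+1/M$. At any remaining stages, set $\alpha_t=\beta_t=0$. This is feasible for (5.2) and has value $M^p$. The right-hand side of (5.1) is continuous in the points, so they may be perturbed to be distinct. □

For $p=1$, solving the same problems in increasing order of $\theta$ would give $W\le2$. The order of arrival alone can therefore cost a factor of order $\sqrt T$.

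The next example shows that two familiar starting rules are not optimal.

**Example 5.3** Let $q=n=1$, let $T$ be a multiple of three, and let $\epsilon$ be small in relation to $T$. With $D:=1/(16\epsilon)$, define

$$\phi^\pm(x):=\tfrac14\pm2\epsilon x+\tfrac14\operatorname{dist}(x,[0,D])^2,\qquad\phi^0(x):=\phi^-(x)+\int_{-\infty}^x\max\{2\epsilon-|\tau|/2,0\}\,d\tau.$$

In round $j$, present $\phi^0$, $\phi^-$ and $\phi^+$, in that order. Give them the parameters $3j\eta$, $(3j-1)\eta$ and $-1-j\eta$, where $\eta=1/(3T)$, and let $d$ be the distance between parameters.

All three functions take values in $[0,1]$ on $\mathcal X$, and $|\phi^0-\phi^-|\le8\epsilon^2\le\eta$. Assumptions 3.1 and 4.1 therefore hold. Grouping the stages by type gives $W(\mathcal A_d)\le4$, so Algorithm 1 uses $O(\epsilon^{-2})$ evaluations.

The trial step is $-\phi_t'(x)/2$. For $\phi^\pm$, it has length $\epsilon$ throughout $[0,D]$, and the stopping test fails there.

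- If each problem starts from the previous answer, then every $\phi^+$ starts to the right of $D$, and its iterates must cross $[0,D]$.
- If each problem starts from the answer for the nearest earlier parameter, then every $\phi^0$ starts and ends at $0$. Every $\phi^-$ then starts at $0$, and its iterates must cross $[0,D]$.

Both rules use at least of order $T\epsilon^{-2}$ evaluations.

### 5.2 Changing weights

We now turn to (1.3), with $\sigma^t\in[1,2]^p$. From here on, constants may depend on $p$ as well as $q$.

**Assumption 5.1** *We have $f\ge0$ and $\phi(0;2e)\le\frac12$. For each $y\in[-2,2]^m$, the function $f-y^{\mathsf T}c$ has a $1$-Lipschitz $q$th derivative.*

This implies Assumption 3.1. If $x\in\mathcal X$, then $\phi(x;2e)\le2\phi(x;\sigma^t)\le1$ for some $t$. Hence $(f(x),v(x))$ lies in

$$\mathcal D:=\{(\bar f,\bar v)\in\mathbb R^{1+p}:\ (\bar f,\bar v)\ge0,\ \ \bar f+2e^{\mathsf T}\bar v\le1\}.$$

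Assumption 4.1 thus holds for the admissible set of vectors $(\bar f+\bar v^{\mathsf T}\sigma^t)_{t=1}^T$ with $(\bar f,\bar v)\in\mathcal D$. We denote its descent capacity by $W(\boldsymbol\sigma)$, where $\boldsymbol\sigma=(\sigma^1,\dots,\sigma^T)$.

With stored filter pairs, Lemma 3.1 shows that Algorithm 1 uses at most

$$2T+1+9(q+1)!\,W(\boldsymbol\sigma)\,\epsilon^{-\nu} \tag{5.3}$$

evaluations. Also, since $\|\bar v\|_1\le\frac12$ on $\mathcal D$, moving every $\sigma^t$ by at most $\rho$ in the $\ell_\infty$-norm changes each summand of (4.1) by at most $\rho$.

The next lemma plays the role of the area argument in filter theory [14]. Its device of enlarging a convex set by a ball is classical in polyhedral approximation [3, 12].

**Lemma 5.4** *Let $\zeta_0,\dots,\zeta_T$ lie in the unit ball $B$ of $\mathbb R^{p+1}$. Let $D_t$ be the distance from $\zeta_t$ to $K_{t-1}:=\operatorname{conv}\{\zeta_0,\dots,\zeta_{t-1}\}$. Then*

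$$\sum_{t=1}^TD_t^{(p+2)/2}\le C\quad\text{and}\quad\sum_{t=1}^TD_t\le CT^{p/(p+2)}.$$

**Proof.** If $D_t>0$, there is a unit vector $h$ such that $h^{\mathsf T}\zeta\le h^{\mathsf T}\zeta_t-D_t$ on $K_{t-1}$. Consequently, an open cap of height $D_t\le2$ of the ball $\zeta_t+B$ lies outside $K_{t-1}+B$. This cap contains a cone of height $D_t/2$ and base radius $\sqrt{D_t/2}$. Therefore

$$D_t^{(p+2)/2}\le C\big[\operatorname{vol}(K_t+B)-\operatorname{vol}(K_{t-1}+B)\big].$$

Summing and using $K_T+B\subseteq2B$ proves the first bound. Hölder's inequality gives the second. □

**Theorem 5.5** *For every $p\ge1$, the maximum of $W(\boldsymbol\sigma)$ over sequences of length $T$ in $[1,2]^p$ is of order $T^{p/(p+2)}$.*

**Proof.** For points $\zeta_t\in\mathcal D\subseteq B$, the $t$th summand of (4.1) is

$$\min_{\zeta\in K_{t-1}}(1,\sigma^t)^{\mathsf T}(\zeta-\zeta_t)\le\sqrt{1+4p}\,D_t.$$

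The upper bound follows from Lemma 5.4.

For the lower bound, let $M=\lfloor T^{1/(p+2)}\rfloor$. Sweep $M^2$ times through a grid of $M^p$ weight vectors with spacing $1/M$. Put $\zeta_0=(1,0)$ and, if stage $t$ belongs to sweep $l_t$,

$$\zeta_t:=\frac1{1+8p}\Big(1-\frac{l_t}{M^2}+\|\sigma^t\|^2,\ \ 4e-2\sigma^t\Big)\in\mathcal D.$$

For $1\le i<t$, we have

$$(1+8p)\,(1,\sigma^t)^{\mathsf T}(\zeta_i-\zeta_t)=\frac{l_t-l_i}{M^2}+\|\sigma^i-\sigma^t\|^2\ge\frac1{M^2}.$$

The same lower bound holds for $i=0$, since $(1+8p)(1,\sigma^t)^{\mathsf T}\zeta_t\le1+8p-l_t/M^2$. Taking $\zeta_t=0$ at any remaining stages gives $W(\boldsymbol\sigma)\ge M^p/(1+8p)$. □

The same exponent governs smooth dependence on a parameter.

**Corollary 5.6** *Let $\theta^1,\dots,\theta^T\in[0,1]^p$ be distinct. Let $\mathcal A$ consist of the vectors $(a(\theta^t))_{t=1}^T$, where $a:[0,1]^p\to[0,1]$ has a $1$-Lipschitz gradient of norm at most one. Then $\mathcal A$ is admissible and has an interior point. The supremum of $W(\mathcal A)$ over such sequences is of order $T^{p/(p+2)}$.*

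**Proof.** The set is convex, contains $0$ and $e$, and is compact by the Arzelà–Ascoli theorem. Small bump functions centered at the $\theta^t$ show that $e/2$ is an interior point.

Given functions $a^0,\dots,a^T$ as in the statement, put $\theta^0:=0$. Each function $a^t(\theta)-\frac12\|\theta\|^2$ is concave. Let $\ell_t$ be its tangent affine function at $\theta^t$, whose coefficients are bounded by $C$. The $t$th summand of (4.1) is at most $\min_{i<t}\ell_i(\theta^t)-\ell_t(\theta^t)$. Lemma 5.4, applied to the scaled coefficient vectors, gives the upper bound.

For the lower bound, use the affine functions from the proof of Theorem 5.5 with $\sigma=e+\theta$, and perturb the points slightly to make them distinct. □

### 5.3 Optimality when all functions are available in advance

Theorem 4.2(ii) does not cover changing weights, because their profile set has no interior when $T>p+1$. This reflects a real difference: an evaluation of $f$ and $c$ gives information about every future problem. Even so, for $p\ge3$ no method improves on the order of (5.3) throughout a neighborhood of any sequence of weights.

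**Theorem 5.7** *Let $p\ge3$. There is a constant $\kappa>0$, depending only on $p$ and $q$, with the following property. Let $\bar\sigma^1,\dots,\bar\sigma^T\in[1,2]^p$, let $0<\rho\le1/(2T)$, and let $\epsilon\le\kappa\rho^{16}$. Consider any method that knows $\bar{\boldsymbol\sigma}$, learns $\sigma^t$ at stage $t$, and may evaluate $f$ and $c$ at any time.*

*Then there are weights $\sigma^t\in[1,2]^p$ with $\|\sigma^t-\bar\sigma^t\|_\infty\le\rho$, and a feasible problem of sufficiently large dimension that has $p$ constraints and satisfies Assumption 5.1, on which the method needs $\kappa W(\boldsymbol\sigma)\epsilon^{-\nu}$ evaluations.*

**Proof.** Let the points $(\bar f^t,\bar v^t)\in\mathcal D$ attain $W(\bar{\boldsymbol\sigma})$, with summands $\bar H_t$. Put $H_t:=\max\{\bar H_t-\rho,0\}$. Since $T\rho\le\frac12\le\frac12W(\bar{\boldsymbol\sigma})$, every sequence $\boldsymbol\sigma$ allowed in the statement satisfies

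$$\sum_tH_t\ge\tfrac12W(\bar{\boldsymbol\sigma})\ge\tfrac13W(\boldsymbol\sigma). \tag{5.4}$$

Use the construction of Section 4.2 with these $H_t$ and with $b=3\epsilon/\mu$, where $\mu$ is a small constant that depends only on $p$ and $q$. Condition (4.2) holds if $\kappa$ is small. Independently, draw each $\sigma^t$ uniformly from the set allowed in the statement, whose volume is at least $\rho^p$.

*The problem.* We add a variable $\zeta\in\mathbb R^p$ whose stationary value records the current weights. Let $\gamma:=\delta^{(q-1)/2}$, so that $b=\gamma^2\delta$. Define

$$h(\zeta):=1-\psi(\|\zeta\|^2-1),\qquad K:=20T\max\{1,\sup\|\nabla h\|\},\qquad\chi_t(\zeta):=h\Big(\frac{\zeta-\sigma^t/\gamma}{K\delta}\Big).$$

For $x=(u,z,\zeta)$, set

$$f(x):=\mu\Big[\sum_tw_t\bar f^t+E\big(u,z;\chi(\zeta)\big)+\tfrac12\|\gamma\zeta\|^2\Big],$$

$$c_j(x):=\mu\Big[\gamma\zeta_j-4-\sum_tw_t\bar v^t_j\Big]\qquad(1\le j\le p).$$

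Each constraint forms its own group. The problem is feasible, since the $\zeta_j$ may be taken large. By (4.7), $f\ge0$ and $\phi(0;2e)\le\mu(2+8p)$.

For smoothness, note that $|\bar f^t+y^{\mathsf T}\bar v^t|\le1$ for $y\in[-2,2]^p$. Beyond Lemma 4.4 and the quadratic and linear terms in $\zeta$, we need only consider derivatives of $\chi_t(\zeta)R(\tau_t)$ in which $i\ge1$ of the $q+1$ differentiations fall on $\chi_t$. By (4.10) and $R\le10\delta^{q+1}$, each is at most $C(K\delta)^{-i}\delta^i\le C/K$. Their sum over $t$ is at most $C$. Assumption 5.1 therefore holds for a suitable $\mu$.

*Its $\epsilon$-solutions.* Let $x$ be an $\epsilon$-solution at stage $k$, with multiplier $y\in[0,1]^p$. Put $\hat\sigma_j:=\sigma^k_jy_j$. The choice of $K$ gives $\|\nabla_\zeta E\|\le b/2$. The $\zeta$-component of the stationarity condition thus yields $\gamma\|\gamma\zeta-\hat\sigma\|\le b/3+b/2$, and hence

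$$\|\gamma\zeta-\hat\sigma\|\le\gamma\delta\le1.$$

It follows that $\gamma\zeta_j\le3$, and so $\sigma^k_jc_j(x)\le-\mu<-\epsilon$ for every $j$. Definition 2.1 now forces $y=e$. Therefore $\|\zeta-\sigma^k/\gamma\|\le\delta$ and $\chi_k(\zeta)=1$.

The remaining components of the stationarity condition say that the function (4.8), with $\chi=\chi(\zeta)$ and $\beta_t=\bar f^t+(\bar v^t)^{\mathsf T}\sigma^k$, has gradient norm at most $b/3$. If $N_k\ge1$, then $\beta_i-\beta_k\ge\bar H_k-\rho=H_k$ for all $i<k$. Lemma 4.5 therefore gives (4.11), provided that $\tau_t<0$ for all $t>k$.

*The lower bound.* Repeat the argument of Section 4.3. In the modified run, evaluations during stage $k$ are again answered with $\lambda_t$, $P(\tau_t)$ and $\chi_t$ replaced by zero for $t>k$. The run up to that stage is then also independent of $\sigma^t$ for $t>k$.

Now call a query of stage $k$ premature also if $\|\zeta-\sigma^t/\gamma\|\le\frac32K\delta$ for some $t>k$. The true and modified functions again agree near every query that is not premature.

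For a given query and a given $t$, the new event has probability at most

$$\min\{1,(3K\gamma\delta/\rho)^p\}\le(3K\gamma\delta/\rho)^3.$$

There are at most $Q+T\le T/(b\delta)=T/(\gamma\delta)^2$ queries. The total additional probability is therefore at most

$$T^2(3K/\rho)^3\gamma\delta\le C\rho^{-8}\sqrt\epsilon\le\tfrac18$$

when $\kappa$ is small. The event used in Section 4.3 still has probability at least $1/2$. Hence the method needs $Q$ evaluations for some realization of the problem and the weights. The result follows from (4.3) and (5.4). □

Take $\bar{\boldsymbol\sigma}$ from the proof of Theorem 5.5, and note that $W(\boldsymbol\sigma)\ge\frac12W(\bar{\boldsymbol\sigma})$. Together with (5.3), this shows that for $p\ge3$ and $\epsilon\le\kappa(2T)^{-16}$, the worst-case complexity of $T$ changes of the weights is of order $T^{p/(p+2)}\epsilon^{-\nu}$.

A single weight behaves differently. If $p=1$ and the constraint Jacobian is bounded, one can solve a grid of $O(1/\epsilon)$ weights in advance, in increasing order and to accuracy $\epsilon/2$. By (5.1) and (5.3), this takes $O(\epsilon^{-\nu})$ evaluations, and it answers every later request. Theorem 5.7 makes no claim for $p=2$.

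## 6 Conclusions

We have analyzed a method that keeps its earlier answers in a filter and starts each new problem from the best entry. For every admissible set with an interior point, and all sufficiently small tolerances, its worst-case evaluation count is within a constant factor of the best possible. The descent capacity measures the number of cold starts to which the whole sequence is equivalent. It is an offline server cost for problems at known distances. Its worst-case order is $T^{p/(p+1)}$ under Lipschitz dependence on $p$ parameters, and $T^{p/(p+2)}$ under smooth dependence. The latter order is also optimal for three or more penalty weights, although in that case all problem functions are available from the start.

The results concern first-order stationarity of the penalty function, and they count evaluations only. The cost of computing trial steps, whose subproblems may be nonconvex when $q\ge2$, is not included. As in the case of one problem [5], the lower bounds use a dimension that grows as the tolerance decreases. The complexity in fixed dimension, and the number of filter entries that an optimal method must retain, are not determined here.

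## References

[1] E. Bergou, Y. Diouane, and V. Kungurtsev, *Complexity iteration analysis for strongly convex multi-objective optimization using a Newton path-following procedure*, arXiv:2004.02979, 2020.

[2] E. G. Birgin, J. L. Gardenghi, J. M. Martínez, S. A. Santos, and Ph. L. Toint, *Worst-case evaluation complexity for unconstrained nonlinear optimization using high-order regularized models*, Math. Program., 163 (2017), pp. 359–368.

[3] E. M. Bronshteyn and L. D. Ivanov, *The approximation of convex sets by polyhedra*, Siberian Math. J., 16 (1975), pp. 852–853.

[4] R. H. Byrd, J. Nocedal, and R. A. Waltz, *Steering exact penalty methods for nonlinear programming*, Optim. Methods Softw., 23 (2008), pp. 197–213.

[5] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, *Lower bounds for finding stationary points I*, Math. Program., 184 (2020), pp. 71–120.

[6] C. Cartis, N. I. M. Gould, and Ph. L. Toint, *On the evaluation complexity of composite function minimization with applications to nonconvex nonlinear programming*, SIAM J. Optim., 21 (2011), pp. 1721–1739.

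[7] C. Cartis, N. I. M. Gould, and Ph. L. Toint, *Strong evaluation complexity bounds for arbitrary-order optimization of nonconvex nonsmooth composite functions*, arXiv:2001.10802, 2020.

[8] L. Chen and D. Goldfarb, *An interior-point piecewise linear penalty method for nonlinear programming*, Math. Program., 128 (2011), pp. 73–122.

[9] M. Chrobak, H. Karloff, T. Payne, and S. Vishwanathan, *New results on server problems*, SIAM J. Discrete Math., 4 (1991), pp. 172–181.

[10] F. E. Curtis and J. Nocedal, *Flexible penalty functions for nonlinear constrained optimization*, IMA J. Numer. Anal., 28 (2008), pp. 749–769.

[11] A. L. Dontchev, M. I. Krastanov, R. T. Rockafellar, and V. M. Veliov, *An Euler–Newton continuation method for tracking solution trajectories of parametric variational inequalities*, SIAM J. Control Optim., 51 (2013), pp. 1823–1840.

[12] R. M. Dudley, *Metric entropy of some classes of sets with differentiable boundaries*, J. Approx. Theory, 10 (1974), pp. 227–236.

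[13] R. Fletcher and S. Leyffer, *Nonlinear programming without a penalty function*, Math. Program., 91 (2002), pp. 239–269.

[14] R. Fletcher, S. Leyffer, and Ph. L. Toint, *On the global convergence of a filter-SQP algorithm*, SIAM J. Optim., 13 (2002), pp. 44–59.

[15] N. I. M. Gould, Y. Loh, and D. P. Robinson, *A filter method with unified step computation for nonlinear optimization*, Preprint RAL-P-2013-008, Rutherford Appleton Laboratory, 2013.

[16] E. Hazan, K. Singh, and C. Zhang, *Efficient regret minimization in non-convex games*, in Proceedings of the 34th International Conference on Machine Learning, 2017.

[17] M. Lapucci, P. Mansueto, and D. Pucci, *Effective front-descent algorithms with convergence guarantees*, arXiv:2405.08450, 2024.

[18] S. Pan, A. Castellano, Z. Shen, and E. Mallada, *Memory-computation tradeoffs in semi amortized parametric optimization*, arXiv:2607.20769, 2026.

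[19] V. Srinivas and A. Blum, *Competitive strategies to use "warm start" algorithms with predictions*, arXiv:2405.03661, 2024.

[20] B. Woodworth and N. Srebro, *Tight complexity bounds for optimizing composite objectives*, in Advances in Neural Information Processing Systems 29, 2016.
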